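\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\beps}{\boldsymbol{\epsilon}}

\begin{document}

\title{A One-Square Convergence Proof for Sharpness-Aware Minimization with Adaptive Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharpness-Aware Minimization with Adaptive Regularization (SAMAR) mixes the SGD and SAM directions with a weight that changes during training. Zou, Deng and Sun proved an $\mathcal O(1/\sqrt K)$ rate for it on smooth nonconvex functions by splitting the descent inequality into three terms and bounding each one. We give a proof with no such splitting. The descent inequality is written as one square, convexity removes the perturbation from that square, and a single second moment is computed. This yields both bounds of the original theorem under the same assumptions. It also widens the range of learning rates from $\eta\le 2/(5L)$ to $\eta<1/L$, divides the variance coefficient by six, and removes the $K^{-3/2}$ term.
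\end{abstract}

\section{Introduction}
Sharpness-Aware Minimization (SAM) \cite{foret} looks for flat minima by evaluating the stochastic gradient at a perturbed point. The SAMAR method of Zou et al.\ \cite{zou} moves along a convex combination of this gradient and the one used by Stochastic Gradient Descent (SGD), and adapts the weight at every step. Their main theorem shows that SAMAR keeps the convergence rate of SGD.

The perturbation enters both the linear and the quadratic term of the descent inequality. The proof in \cite{zou} controls it separately in each place, as does the shorter analysis of SAM in \cite{li}. This suggests a question:
\begin{center}
\emph{Can one estimate handle the perturbation, with no loss in the constants?}
\end{center}
We show that it can. After the square is completed, the perturbation occurs only once, and it can be removed before any expectation is taken.

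\subsection{Contributions}
\begin{enumerate}
\item We prove Theorem~1 of \cite{zou} in full, with its constants. The core of the proof is the two-step chain \eqref{eq:chain}. It needs only the descent inequality and the convexity of $\|\cdot\|^2$.
\item The same computation gives a smaller bound, valid for every learning rate below $1/L$.
\item The adaptive weight disappears in the first line. The proof therefore covers every rule that selects weights in $[0,1]$, including rules that depend on the current batch.
\end{enumerate}

\subsection{More Related Works}
Li and Giannakis \cite{li} prove the $\mathcal O(1/\sqrt K)$ rate for SAM without assuming bounded gradients, and observe that the direction of the perturbation is irrelevant. Their argument adapts to SAMAR. It is the simplest earlier route we know to the theorem with its constants, and Section~\ref{sec:compare} compares it with ours. Khanh et al.\ \cite{khanh} study SAM as an inexact gradient method, a viewpoint we share. Yue et al.\ \cite{yue} analyze a fixed weighting of the two gradients. Si and Yun \cite{si} show that a constant radius can prevent convergence to a stationary point, and Oikonomou and Loizou \cite{oik} weaken the assumption on the noise.

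Our tools come from the study of inexact gradients. Friedlander and Schmidt \cite[eq.~(2.3)]{fs} complete the square for a step of length $1/L$. Our first step is their inequality, with the SAMAR update read as a step of length $1/L$ along a rescaled direction. Our second step is a form of Young's inequality, and the final summation is the usual one for nonconvex SGD \cite{gl}. What we add is the order of these steps and the weight used in the second.

Ajalloeian and Stich \cite{as} give a short descent lemma for biased SGD, and Adly and Le \cite{adly} use a similar one for deterministic SAM. These lemmas guarantee only half of the first-order decrease. They recover the rate, but not the leading constant in \cite{zou}.

\section{Methodology}
\subsection{The SAMAR Iteration}
The goal is to minimize $f:\mathbb R^d\to\mathbb R$ from a fixed starting point $\bx_0$. We write $\bg_k(\cdot)$ for the stochastic gradient on the $k$-th batch. Algorithm~\ref{alg} restates the method of \cite{zou} with a constant learning rate $\eta$. As in the proof given there, both gradients in step~3 use the same batch.

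\begin{algorithm}
\caption{SAMAR \cite{zou}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\bx_0$; $\rho,\eta>0$; $\lambda_0,\delta\in(0,1)$; $\gamma>1$; $\chi$.
\For{$k=0,\dots,K-1$}
\State \textbf{step 1:} Draw a batch, which defines $\bg_k(\cdot)$.
\State \textbf{step 2:} $\beps_k=\rho\,\bg_k(\bx_k)/\|\bg_k(\bx_k)\|$, or $\mathbf 0$ if $\bg_k(\bx_k)=\mathbf 0$.
\State \textbf{step 3:} $\bs_k=(1-\lambda_k)\bg_k(\bx_k)+\lambda_k\bg_k(\bx_k+\beps_k)$.
\State \textbf{step 4:} $\bx_{k+1}=\bx_k-\eta\bs_k$.
\State \textbf{step 5:} If $k=0$ or $\|\bg_k(\bx_k)\|\ge\chi\|\bg_{k-1}(\bx_{k-1})\|$, put $\lambda'=\gamma\lambda_k$. Otherwise put $\lambda'=\lambda_k/\gamma$.
\State \textbf{step 6:} $\lambda_{k+1}=\max\big(\delta,\min(\lambda',1-\delta)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

From steps 2, 5 and 6 we need only two facts: $\|\beps_k\|\le\rho$ and $0\le\lambda_k\le1$.

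\subsection{Convergence Analysis}
We work under the three assumptions of \cite{zou}.

\smallskip
\textbf{Assumption 1 (Lower Bound.)}
There is a real number $f_{\inf}$ with $f\ge f_{\inf}$ on $\mathbb R^d$.

\smallskip
\textbf{Assumption 2 (Lipschitz Gradient.)}
The function $f$ is differentiable, and the maps $\nabla f$ and $\bg_k$ are $L$-Lipschitz for some $L>0$.

\smallskip
\textbf{Assumption 3 (Bounded Variance.)}
For every $k$, we have $\E[\bg_k(\bx_k)\mid\bx_k]=\nabla f(\bx_k)$ and $\E\|\bg_k(\bx_k)-\nabla f(\bx_k)\|^2\le\sigma^2$.

\smallskip
Integrating $\nabla f$ along a segment gives the classical descent inequality \cite[Lemma~1.2.3]{nesterov}: for all $\bx,\by\in\mathbb R^d$,
\begin{equation}\label{eq:descent}
f(\by)-f(\bx)\le\langle\nabla f(\bx),\by-\bx\rangle+\frac L2\|\by-\bx\|^2 .
\end{equation}
All expectations below are finite. Indeed, $\nabla f$ grows at most linearly and $f$ at most quadratically, and each $\bx_k$ is square integrable by induction from Assumptions 2 and 3.

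\smallskip
\textbf{Theorem 1 (Convergence of SAMAR.)}
Let Assumptions 1--3 hold, and run Algorithm~\ref{alg} with $0<\eta<1/L$. Put $\Delta=f(\bx_0)-f_{\inf}$ and
\[
B=(1+L\eta)\left[\frac{\Delta}{\eta K}+\frac{L\rho^2}{2\eta}\right]+\frac{L\eta\sigma^2}{2(1-L\eta)} .
\]
Then
\begin{align}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\bx_k)\|^2&\le B,\label{eq:first}\\
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\bx_k+\beps_k)\|^2&\le 2B+2L^2\rho^2.\label{eq:second}
\end{align}
If $\eta=\frac{\eta_0}{\sqrt K}\le\frac2{5L}$, $\rho=\frac{\rho_0}{\sqrt K}$ and $\nu=1-\frac{5L\eta_0}{2\sqrt K}$, then
\begin{equation}\label{eq:orig}
B\le\frac1\nu\left[\frac{\Delta}{\eta_0\sqrt K}+\frac{L\rho_0^2}{2\eta_0\sqrt K}
+\frac{3L\eta_0\sigma^2}{\sqrt K}+\frac{2L^3\eta_0\rho_0^2}{K^{3/2}}\right].
\end{equation}

\smallskip
Inserting \eqref{eq:orig} and $\rho^2=\rho_0^2/K$ into \eqref{eq:first} and \eqref{eq:second} gives exactly the two inequalities of \cite[Theorem~1]{zou}. At the endpoint $\eta=2/(5L)$ we have $\nu=0$, so the right side of \eqref{eq:orig} is read as $+\infty$, whereas $B$ stays finite. The proof is in the Appendix and uses nothing from the next section.

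\section{Comparison of Proofs}\label{sec:compare}
\subsection{Earlier Arguments}
Write $\ba=\nabla f(\bx_k)$, $\bg=\bg_k(\bx_k)$ and $\bs=\bs_k$. The proof in \cite{zou} separates the two gradients in $\bs$ and estimates three terms, each depending on $\lambda_k$. It then bounds a quadratic polynomial in $\lambda_k$.

A shorter proof results from combining the term-by-term scheme of \cite{li} with the bound $\|\bs-\bg\|\le L\rho$. In our adaptation, the two terms of \eqref{eq:descent} are estimated as follows:
\begin{align*}
-\eta\,\E\langle\ba,\bs\rangle
&\le-\eta\,\E\|\ba\|^2+\eta L\rho\,\E\|\ba\|\\
&\le-\Big(\eta-\frac{L\eta^2}2\Big)\E\|\ba\|^2+\frac{L\rho^2}2,\\
\frac{L\eta^2}2\E\|\bs\|^2
&\le L\eta^2\big(\E\|\bg\|^2+L^2\rho^2\big)\\
&\le L\eta^2\big(\E\|\ba\|^2+\sigma^2+L^2\rho^2\big).
\end{align*}
Adding these and summing over $k$ also proves the theorem of \cite{zou}. However, each of the two terms needs its own perturbation bound, its own Young inequality and its own use of Assumption~3.

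\subsection{Analysis of Results}
\textbf{Steps and constants.}
For $c_1L\eta<1$, each of the three proofs bounds the left side of \eqref{eq:first} by
\[
\frac1{1-c_1L\eta}\left[\frac\Delta{\eta K}+\frac{L\rho^2}{2\eta}+c_2L\eta\sigma^2+c_3L^3\eta\rho^2\right].
\]
Table~\ref{tab} lists the constants and counts the steps that lead to this bound. Young's inequality is counted in any of its forms, including our convexity step. The present proof performs each step once, and it needs no estimate of $\E\langle\ba,\bs\rangle$ or $\E\|\bs\|^2$.

\begin{table}[t]
\centering
\caption{Three proofs of the bound on the average squared gradient}\label{tab}
\begin{tabular}{l|c|c|c}
\hline
 & \cite{zou} & \cite{li}, adapted & Here\\
\hline
Terms estimated separately & 3 & 2 & \textbf{1}\\
Uses of the perturbation bound & 2 & 2 & \textbf{1}\\
Uses of Young's inequality & 3 & 2 & \textbf{1}\\
Uses of Assumption 3 & 3 & 2 & \textbf{1}\\
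\hline
$c_1$ & 5/2 & 3/2 & \textbf{1}\\
$c_2$ & 3 & 1 & \textbf{1/2}\\
$c_3$ & 2 & 1 & \textbf{0}\\
\hline
\end{tabular}
\end{table}

\textbf{Choice of the weight.}
Let $t=L\eta$. Using a general weight $\theta\in(0,1)$ in the convexity step of \eqref{eq:chain} costs $t^2L^2\rho^2/\theta$ for the perturbation. The leading $\rho$-term of the theorem corresponds to a cost of $L^2\rho^2$, which dictates $\theta=t^2$. The choice $\theta=t$ would instead give
\[
\frac{2\Delta}{\eta K}+L^2\rho^2+\frac{t\sigma^2}{1-t},
\]
a bound of the type found in \cite{as,adly}. Its coefficient $2$ exceeds $1/\nu$ whenever $t<1/5$, so it does not imply the theorem.

\section{Conclusions}
The convergence theorem for SAMAR follows from one completed square and one use of convexity. The argument is shorter than the term-by-term proofs and gives better constants, while the order $\mathcal O(1/\sqrt K)$ is unchanged. It applies as written to SAM and to any variant with $\|\beps_k\|\le\rho$ and $\lambda_k\in[0,1]$. For the same reason, it says nothing about which rule for $\lambda_k$ generalizes best.

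\onecolumn
\section*{Appendix}
\subsection*{A. Proof of Theorem 1}
Put $t=L\eta\in(0,1)$. Fix $k$, and write $\ba=\nabla f(\bx_k)$, $\bg=\bg_k(\bx_k)$ and $\bs=\bs_k$. Assumption~2 gives $\|\bs-\bg\|=\lambda_k\|\bg_k(\bx_k+\beps_k)-\bg_k(\bx_k)\|\le L\rho$. Hence, for every realization of the batches,
\begin{equation}\label{eq:chain}
2L\big[f(\bx_{k+1})-f(\bx_k)\big]+\|\ba\|^2
\stackrel{(a)}{\le}\|\ba-t\bs\|^2
=\left\|(1-t^2)\,\frac{\ba-t\bg}{1-t^2}+t^2\,\frac{\bg-\bs}{t}\right\|^2
\stackrel{(b)}{\le}\frac{\|\ba-t\bg\|^2}{1-t^2}+L^2\rho^2 .
\end{equation}
Here (a) is \eqref{eq:descent} with $\by-\bx=-\eta\bs$, multiplied by $2L$, and (b) is the convexity of $\|\cdot\|^2$ together with $\|\bs-\bg\|\le L\rho$.

Since $\ba-t\bg=(1-t)\ba-t(\bg-\ba)$ and $\bg-\ba$ has mean zero given $\bx_k$, Assumption~3 gives $\E\|\ba-t\bg\|^2\le(1-t)^2\,\E\|\ba\|^2+t^2\sigma^2$. As $1-\frac{(1-t)^2}{1-t^2}=\frac{2t}{1+t}$, taking expectations in \eqref{eq:chain} yields
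\begin{equation}\label{eq:step}
\frac{2t}{1+t}\,\E\|\nabla f(\bx_k)\|^2
\le 2L\,\E\big[f(\bx_k)-f(\bx_{k+1})\big]+L^2\rho^2+\frac{t^2\sigma^2}{1-t^2}.
\end{equation}
Average \eqref{eq:step} over $k=0,\dots,K-1$. The function values telescope, contributing at most $2L\Delta/K$ by Assumption~1. Multiplying by $\frac{1+t}{2t}$ gives \eqref{eq:first}.

Inequality \eqref{eq:second} follows from \eqref{eq:first} because
$\|\nabla f(\bx_k+\beps_k)\|^2\le(\|\ba\|+L\rho)^2\le2\|\ba\|^2+2L^2\rho^2$.

Finally, for the parameters in \eqref{eq:orig} we have $1+t\le\frac1{1-t}\le\frac1\nu$. Therefore
\[
B\le\frac1\nu\left[\frac{\Delta}{\eta_0\sqrt K}+\frac{L\rho_0^2}{2\eta_0\sqrt K}+\frac{L\eta_0\sigma^2}{2\sqrt K}\right],
\]
which is at most the right side of \eqref{eq:orig}. \hfill$\blacksquare$

\end{document}
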